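# Optimal Superexponential Barren Plateaus in Tensor-network Based Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random matrix product state on $n$ qudits of dimension $d$, a derivative of the global fidelity loss is known to exceed $\epsilon$ with probability at most $\epsilon^{-2}\mathcal O(d^{-n})$. Here, we determine the true probability of a large gradient. For Haar-random tensors of bond dimension $D$ and the most favorable target, it is $[\Theta(\log(1/\epsilon)/n)]^{D(d-1)n}$, which is superexponentially small at any inverse-polynomial precision. For exponentially small $\epsilon$ we obtain the exact decay rate. We further prove superexponential plateaus of normalized global losses for every tensor network whose initialization has no preferred local basis, regardless of its graph and bond dimensions. The universal exponent is $3n/4$ for qubits and $(d-1)n$ for $d\ge3$, and both values are optimal. This result rests on a sharp moment inequality for the overlap of two arbitrary many-body states under random single-site rotations.

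---

Tensor networks describe functions of many variables with few parameters. This has brought them from many-body physics into supervised and generative learning [1,2]. Their usefulness there depends on whether they can be trained from a random starting point. For variational quantum circuits, a central obstacle to training is the barren plateau, on which the gradient is tiny for nearly all parameters [3]. Its occurrence depends strongly on whether the loss is global or local [4].

Liu, Yu, Duan and Deng [5] established this distinction for matrix product states (MPS). Their Theorem 1 states that each derivative of the global fidelity loss obeys
$$\Pr\big(|\partial\mathcal L_g|>\epsilon\big)\le\epsilon^{-2}\,\mathcal O(d^{-n}).\tag{1}$$
They also anticipated similar behavior for other networks and other global losses. An exponential bound was later proved for two-dimensional networks [6]. Other works treated further observables [7], sequential circuits with restricted targets [8], and extensive Hamiltonians, for which plateaus are absent [9]. All of these results use second moments. Higher moments are known for the overlap of a random MPS with a basis state [10], and have been bounded for Gaussian tensor trains and arbitrary vectors [11].

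In this paper, we replace Eq. (1) by matching upper and lower bounds, which decay as $e^{-\Theta(n\log n)}$ at inverse-polynomial precision. The upper bound extends to lattices of every dimension. We then remove all assumptions on geometry and bond dimension, and find the optimal bound in that generality. To our knowledge, the underlying moment inequality is new. Its closest predecessor is the theorem of Lyons and Walck [12] that every local unitary orbit of $n$ qubits has dimension at least $3n/2$, which it contains as a limiting case.

*Notations and framework.*—We take $n,d\ge2$ and write $\|\cdot\|_q$ for the Schatten norms. Following Refs. [5,6,13], a *unitarily embedded network* is a directed graph on $n$ sites. At each site the incoming bonds have total dimension $K$, and so do the outgoing bonds. Site $i$ carries the isometry
$$V_i=U_i(I\otimes|0\rangle):\ \mathbb C^K\to\mathbb C^K\otimes\mathbb C^d,$$
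where the $U_i\in U(Kd)$ are independent. Contracting all bonds gives $|\psi\rangle$.

Let $Q$ be the product of the bond dimensions over a set of edges that meets every directed cycle. The periodic MPS of Ref. [5] has $K=Q=D$. A $z$-dimensional cubic torus has $K=D^z$ and $\log Q=zn^{1-1/z}\log D$.

For a normalized target $|\phi\rangle$, the global loss is $\mathcal L_g=1-|\langle\phi|\psi\rangle|^2$. Let $\partial_{i,G}$ be the derivative along $U_i\mapsto e^{\mathrm i\vartheta G}U_i$ at $\vartheta=0$, and set
$$\mathcal G=\max_i\ \sup_{G=G^\dagger,\ \|G\|_\infty\le1}|\partial_{i,G}\mathcal L_g|.$$
In any parameterization $U_i=U_-e^{\mathrm i\vartheta G}U_+$, we have $|\partial_\vartheta\mathcal L_g|\le\|G\|_\infty\mathcal G$. Thus $\mathcal G$ controls all the derivatives in Eq. (1) at once. We also define
$$m(p)=\prod_{j=K}^{Kd-1}\frac{j}{j+p},\qquad \Gamma=2(K^2dQ)^2 .$$
Here $m(p)$ is the $p$-th moment of the distribution $\mathrm{Beta}(K,K(d-1))$. For integer $p$, it is the factor per site found for basis states in Ref. [10].

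*The optimal barren plateau for matrix product states.*—Our first theorem concerns the model and the loss of Eq. (1). In it, $c,C>0$ depend only on $K$ and $d$.

**Theorem 1.** *Let the $U_i$ be Haar random.*

*(a) For every unitarily embedded network, every target, $0<\epsilon\le1$ and real $p\ge1$,*
$$\Pr(\mathcal G>\epsilon)\le n\,(\Gamma/\epsilon)^p\,m(p)^{n-1}.\tag{2}$$
*For integer $p$, Eq. (2) also holds for unitary $p$-designs. In the Haar case,*
$$\Pr(\mathcal G>\epsilon)\le\left(\frac{C\log(\Gamma/\epsilon)}{n}\right)^{K(d-1)n}.\tag{3}$$

*(b) For the periodic MPS, let $P_n(\epsilon)=\sup_\phi\Pr(\mathcal G>\epsilon)$. If $e^{-n}\le\epsilon\le1/8$, then*
$$\left(\frac{c\log(1/\epsilon)}{n}\right)^{D(d-1)n}\le P_n(\epsilon)\le\left(\frac{C\log(1/\epsilon)}{n}\right)^{D(d-1)n}.\tag{4}$$

*(c) For the periodic MPS and every $a>0$,*
$$\lim_{n\to\infty}-\frac1n\log P_n(e^{-an})=\max\Big\{0,\ \sup_{p\ge1}\big[-\log m(p)-pa\big]\Big\}.\tag{5}$$

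*Proof.* We outline each argument in the main text and give full proofs in the Supplementary Material. We apply the adjoint network to the target, one tensor at a time. By convexity, each tensor multiplies the $p$-th moment of the squared norm by at most $m(p)$, however entangled the target is. Conditioning arguments of this kind also appear in tensor-train sketching [11,14]. The choice $p=n/\log(\Gamma/\epsilon)$ gives Eq. (3). The lower bounds use targets that are random on part of the ring and a product state on the rest. ∎

Under the 2-design hypothesis of Ref. [5], Eq. (2) already lowers the base $1/d$ in Eq. (1) to
$$m(2)=\frac{D+1}{d(Dd+1)}.$$
This is also smaller than the base $(D+1)/[d(Dd-1)]$ obtained within the proof in Ref. [5]. It is optimal, by Eq. (5) at the value of $a$ where $p=2$ attains the supremum.

For Haar initialization the form of the decay changes. At inverse-polynomial precision, $P_n(\epsilon)=n^{-(D(d-1)-o(1))n}$. On a torus of dimension $z\ge2$, Eq. (3) gives $[\mathcal O(n^{-1/z})]^{D^z(d-1)n}$ at the same precision, in place of the exponential bound of Ref. [6]. A hypothesis beyond a fixed design order is needed here, because a finitely supported design gives each of its configurations probability $e^{-\mathcal O(n)}$.

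*The presence of superexponential plateaus for arbitrary tensor networks.*—Theorem 1 uses isometric tensors, and Eq. (3) is superexponential only if $\log Q=o(n)$. To remove both restrictions, we use only the randomness of the local physical bases. Define
$$\gamma=\min\Big\{d-1,\frac{d^2-1}{4}\Big\}=\begin{cases}3/4,&d=2,\\ d-1,&d\ge3.\end{cases}$$
In the next two theorems, $c_d,C_d>0$ depend only on $d$.

**Theorem 2.** *Let $u_1,\dots,u_n\in U(d)$ be independent and Haar random. For every operator $X$ on $(\mathbb C^d)^{\otimes n}$ and every real $p\ge1$,*
$$\mathbb E\,\big|\mathrm{Tr}[X(u_1\otimes\cdots\otimes u_n)]\big|^p\le\big(C_d\,p^{-\gamma}\big)^n\,\|X\|_1^p.\tag{6}$$

*Proof.* We prove a one-site inequality with matrix coefficients and iterate it, as is customary for hypercontractivity [15]. The trace norm cannot serve in this induction, since contracting one half of a Bell pair leaves it unchanged. We use instead the Schatten $q$-norm with
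$$1-\frac1q=\frac{\gamma\log p}{p\log d}.$$
The change of this norm at one site is bounded by an entropy factor times a factor that measures approximate local symmetry. We show that a large entropy factor forces the approximate symmetries to have small volume. The product is then at most $C_dp^{-\gamma}$ in $p$-th moment. ∎

For $X=|\psi\rangle\langle\psi|$ and $p\to\infty$, the left side of Eq. (6) scales as $p^{-k/2}$, where $k$ is the dimension of the local unitary orbit of the state. Hence $k\ge2\gamma n$, which for qubits is the bound $3n/2$ of Ref. [12]. Equation (6) is uniform in $n$, $p$ and the state, so we may take $p$ proportional to $n$.

Call a random nonzero vector $|\psi\rangle$ *locally invariant* if its law is unchanged by every product of single-site unitaries. Examples are networks of independent Haar isometries or standard complex Gaussian tensors, on any graph and with any bond dimensions. So is any ansatz followed by a layer of Haar-random single-site gates.

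For Hermitian $O$, consider the normalized loss and the length of its Fubini–Study gradient,
$$\mathcal L_O=\frac{\langle\psi|O|\psi\rangle}{\langle\psi|\psi\rangle},\qquad \mathcal S=\frac{2\,\|(O-\mathcal L_O)\psi\|}{\|\psi\|}.$$
Every parameter derivative satisfies $|\partial\mathcal L_O|\le\mathcal S\,\|\partial\psi\|/\|\psi\|$. The condition $\|O\|_2\le1$ below covers pure targets, mixed targets, and signed averages over any data set of states.

**Theorem 3.** *For every locally invariant $|\psi\rangle$, every Hermitian $O$ with $\|O\|_2\le1$, and $0<\epsilon\le1$,*
$$\Pr\big(\max\{|\mathcal L_O|,\mathcal S\}>\epsilon\big)\le\left(\frac{C_d\log(2/\epsilon)}{n}\right)^{\gamma n}.\tag{7}$$
*Conversely, for even $n$ there are a locally invariant MPS of bond dimension at most two and a rank-one projector $O$ such that*
$$\Pr(\mathcal S>\epsilon)\ge\left(\frac{c_d\log(2/\epsilon)}{n}\right)^{\gamma n}\qquad\text{for } e^{-n}\le\epsilon\le\tfrac14 .$$

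*Proof.* We apply Theorem 2 to each eigenvector of $O$, with $p=n/\log(2/\epsilon)$. The lower bound is attained by product states for $d\ge3$ and by Bell pairs for $d=2$. ∎

Exact invariance is not essential. If the initial law is at most $b^n$ times a locally invariant law, for a fixed $b$, only the constant in Eq. (7) changes. This covers $n$ tensors of bounded size whose entries have independent, uniformly distributed real and imaginary parts, since that law is dominated by a Gaussian one.

Theorem 3 also limits adaptive training, by the standard statistical-query argument [16,17]. Suppose that the target is a known state rotated by hidden Haar-random single-site unitaries. An optimizer makes $T$ evaluations of the fidelity and its Fubini–Study gradient, each with adversarial error $\epsilon$. Let the answer be zero whenever this is admissible. The states visited along the all-zero transcript are independent of the hidden unitaries. By a union bound, the output has fidelity above $\epsilon$ with probability at most $T+1$ times the right side of Eq. (7). At inverse-polynomial precision, constant success probability therefore requires $n^{(\gamma-o(1))n}$ evaluations.

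*Discussion and conclusion.*—We have determined the probability of a large global gradient for random MPS, and the optimal universal bound for locally invariant networks. These results leave the local-loss theorem of Ref. [5] unchanged. A local observable has $\|O\|_2$ of order $d^{n/2}$ and lies outside the scope of Theorem 3.

Several questions remain. We do not claim that Eq. (3) has the best exponent on tori of dimension two or more. The exponent $\gamma$ is optimal over all locally invariant networks, while a particular architecture can have a larger one, as Theorem 1 shows. Finally, our constant $C_d$ is not explicit, and ensembles of real tensors are not covered.

---

# Supplementary Material

The constants $c,C>0$ may change from line to line. They depend only on $d$, except in Section II, where they may also depend on $K$.

## I. Details of proof techniques

### A. Two classical results

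**Łojasiewicz inequality [18].** Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $f=0$ implies $g=0$. Then $|f|\ge c|g|^L$ for some $c>0$ and some integer $L\ge1$.

**Cramér's theorem [19].** We use the following special case. Let $\beta_j$ be i.i.d. Beta variables and let $\Lambda(p)=-\log\mathbb E\beta_1^p$. For $0<a<\Lambda'(0)$,
$$\Pr\big(\beta_1\cdots\beta_k>e^{-ak+\mathcal O(1)}\big)=\exp\Big(-k\sup_{p\ge0}[\Lambda(p)-pa]+o(k)\Big).$$

### B. The volume of approximate symmetries

Let $\omega$ be a density matrix on $A\otimes A'=\mathbb C^d\otimes\mathbb C^d$, and let $|\Omega\rangle=\sum_j|jj\rangle$. Define
$$\kappa_\omega=\langle\Omega|\omega|\Omega\rangle\le d,\qquad H_\delta(\omega)=\{v\in U(d):\ \|(v\otimes I)\omega(v\otimes I)^\dagger-\omega\|_2\le\delta\}.$$

**Lemma 1.** *Suppose that $\kappa_\omega>1/d$, and put $x=2\gamma(1+\log_d\kappa_\omega)\in(0,4\gamma]$. For all $\delta>0$, the Haar measure of $H_\delta(\omega)$ is at most $C\delta^x$, with $C$ independent of $\omega$.*

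*Proof.* Let $s_1\ge\dots\ge s_{d^2}$ be the singular values of the real linear map $M_\omega:h\mapsto\mathrm i[h\otimes I,\omega]$ on Hermitian matrices, with respect to the Hilbert–Schmidt norms.

*Step 1: exact symmetries.* We show that every density matrix $\omega$ satisfies
$$\kappa_\omega\le d^{\,k/(2\gamma)-1},\qquad k=\operatorname{rank}M_\omega.\tag{S1}$$
The matrices $h$ with $[h\otimes I,\omega]=0$ form a unital $*$-algebra. In a suitable basis it is $\bigoplus_iI_{r_i}\otimes\mathrm{Mat}_{\mu_i}(\mathbb C)$, where $\sum_ir_i\mu_i=d$. Hence $k=d^2-\sum_i\mu_i^2$. If $k=0$, then $\omega=(I/d)\otimes\omega_{A'}$ and $\kappa_\omega=1/d$, so Eq. (S1) holds.

Let $k>0$ and $r=\max_ir_i$. The algebra contains orthogonal projectors $P_\alpha$ of rank at most $r$ that sum to $I$. They commute with $\omega$, so $\omega=\sum_\alpha(P_\alpha\otimes I)\omega(P_\alpha\otimes I)$. The vectors $(P_\alpha\otimes I)|\Omega\rangle$ are orthogonal and have squared norm at most $r$. Therefore $\kappa_\omega\le r$, and it suffices to prove
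$$k\ge2\gamma(1+\log_dr).$$

If $r=1$, there are at least two blocks, so $k\ge d^2-(d-1)^2-1=2(d-1)\ge2\gamma$.

If $r\ge2$, let $\mu=\mu_i$ for a block with $r_i=r$. Then
$$\sum_i\mu_i^2\le\mu^2+(d-r\mu)^2\le1+(d-r)^2.$$
The last step is an equality for $\mu=1$. For $\mu\ge2$, the middle expression is at most $(d-\mu(r-1))^2\le(d-r)^2$. Thus $k\ge2dr-r^2-1$, which increases with $r\le d$. Three cases remain.

- For $d=r=2$, we have $k\ge3=4\gamma$.
- For $d\ge3$ and $r=2$, we have $k\ge4d-5\ge\frac{10}3(d-1)\ge2\gamma(1+\log_d2)$, since $\log_32<2/3$.
- For $d\ge r\ge3$, we have $k\ge6d-10\ge4(d-1)=4\gamma$.

This proves Eq. (S1).

*Step 2: a quantitative form.* Each $s_j$ is a continuous semialgebraic function on the compact set of density matrices. By Eq. (S1), $s_j=0$ implies $(\kappa_\omega-d^{(j-1)/(2\gamma)-1})_+=0$. We apply the Łojasiewicz inequality for each $j$, and take a common exponent $L$ by boundedness. Now $\kappa_\omega=d^{x/(2\gamma)-1}$, and the derivative of $y\mapsto d^{y/(2\gamma)-1}$ has a positive lower bound on $y\ge0$. It follows that
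$$s_j\ge c\,(x-j+1)_+^L.\tag{S2}$$

*Step 3: volume.* Let $\|h\|_\infty\le1$. The map $[h\otimes I,\cdot\,]$ is self-adjoint on Hilbert–Schmidt space, with spectrum in $[-2,2]$. On this interval $|e^{\mathrm it}-1|\ge|t|/2$. Hence $e^{\mathrm ih}\in H_\delta$ implies $\|M_\omega h\|_2\le2\delta$.

In the right singular basis of $M_\omega$, such an $h$ has coordinates $|h_j|\le\min\{\sqrt d,2\delta/s_j\}$. Put $\mathcal U=\{e^{\mathrm ih}:\|h\|_\infty\le1\}$. The exponential map is Lipschitz, so $\mathcal U\cap H_\delta$ has measure at most $C\prod_j\min\{1,\delta/s_j\}$.

Cover $U(d)$ by a fixed finite family of small balls $Y$ with $YY^{-1}\subset\mathcal U$. If $v_0\in Y\cap H_\delta$, then $(Y\cap H_\delta)v_0^{-1}\subset\mathcal U\cap H_{2\delta}$. Consequently,
$$\mathrm{Haar}(H_\delta)\le C\prod_j\min\{1,\delta/s_j\}.$$

Let $J=\lceil x\rceil\le d^2-1$ and $y=x-J+1\in(0,1]$. By Eq. (S2), $s_j\ge c$ for $j<J$, and $s_J\ge cy^L$. Using $\min\{1,t\}\le t^y$ for the $J$-th factor, we obtain
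$$\mathrm{Haar}(H_\delta)\le C\delta^{J-1}\big(\delta/y^L\big)^y\le Ce^{L/e}\delta^x.\qquad∎$$

### C. Contracting one site in a Schatten norm

Let $A=\mathbb C^d$, and let $B$ have any finite dimension. For a density matrix $\rho$ on $A\otimes B$, set
$$\kappa(\rho)=\|\mathrm{Tr}_A\,\rho^{1/2}\|_2^2.$$
Its logarithm is a conditional Rényi entropy of order $1/2$ [20]. The next proof uses the relative modular operator, as in Ref. [21].

**Lemma 2.** *Let $0<\theta\le1/4$ and $q=1/(1-\theta)$. Let $X=W\rho^{1-\theta}$, where $W$ is unitary and $\rho$ is an invertible density matrix on $A\otimes B$. Put $\rho'=W\rho W^\dagger$ and*
$$\nu(u)=\max_{w\in U(B)}\big|\mathrm{Tr}[(u\otimes w)W\rho]\big|\le1.$$
*Then, for every $u\in U(d)$,*
$$\|\mathrm{Tr}_A[X(u\otimes I)]\|_q\le[\kappa(\rho)\kappa(\rho')]^{\theta/2}\,e^{-(1-\nu(u))/6}.\tag{S3}$$

*Proof.* By duality and polar decomposition, the left side is the supremum of $|\mathrm{Tr}[X(u\otimes\sigma^\theta w)]|$ over invertible density matrices $\sigma$ and unitaries $w$ on $B$. Fix $\sigma$ and $w$. On Hilbert–Schmidt space, define a positive operator and two unit vectors by
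$$\Delta(Y)=(I\otimes\sigma)Y\rho^{-1},\qquad\xi=\rho^{1/2},\qquad\eta=(u\otimes w)W\rho^{1/2}.$$
Cyclicity of the trace gives
$$\mathrm{Tr}[X(u\otimes\sigma^\theta w)]=\langle\xi,\Delta^\theta\eta\rangle,\qquad|\langle\xi,\eta\rangle|\le\nu(u).$$
By the Cauchy–Schwarz inequality on $B$,
$$\langle\xi,\Delta^{1/2}\xi\rangle=\mathrm{Tr}[\rho^{1/2}(I\otimes\sigma^{1/2})]\le\kappa(\rho)^{1/2},$$
$$\langle\eta,\Delta^{1/2}\eta\rangle=\mathrm{Tr}[\rho'^{1/2}(I\otimes w^\dagger\sigma^{1/2}w)]\le\kappa(\rho')^{1/2}.$$

Let $\tilde\xi$ and $\tilde\eta$ be the normalizations of $\Delta^{\theta/2}\xi$ and $\Delta^{\theta/2}\eta$. The function $g(s)=\langle\xi,\Delta^s\xi\rangle$ is log-convex, and $g(\theta/2)=\langle\xi,\tilde\xi\rangle g(\theta)^{1/2}$. Interpolating between $\theta/2$ and $1/2$ gives
$$g(\theta)^{1-\theta}\le g(\theta/2)^{1-2\theta}g(1/2)^\theta\le\langle\xi,\tilde\xi\rangle^{1-2\theta}\,g(\theta)^{1/2-\theta}\,\kappa(\rho)^{\theta/2}.$$
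Since $1-2\theta\ge1/2$ and $0<\langle\xi,\tilde\xi\rangle\le1$, this yields
$$\|\Delta^{\theta/2}\xi\|=g(\theta)^{1/2}\le\kappa(\rho)^{\theta/2}\langle\xi,\tilde\xi\rangle^{1/2}.$$
The same argument applies to $\eta$ and $\rho'$. Hence
$$|\langle\xi,\Delta^\theta\eta\rangle|\le[\kappa(\rho)\kappa(\rho')]^{\theta/2}(t_1t_2t_3)^{1/2},$$
where $t_1=\langle\xi,\tilde\xi\rangle$, $t_2=|\langle\tilde\xi,\tilde\eta\rangle|$ and $t_3=\langle\tilde\eta,\eta\rangle$.

The quantity $\sqrt{2-2|\langle\cdot,\cdot\rangle|}$ is the distance between unit vectors minimized over a phase, so it obeys the triangle inequality. Thus
$$1-\nu(u)\le1-|\langle\xi,\eta\rangle|\le3\sum_j(1-t_j).$$
Together with $t_j\le e^{-(1-t_j)}$, this proves Eq. (S3). ∎

## II. Proof of Theorem 1

### A. Upper bounds

Cut the edges that define $Q$. The remaining graph is acyclic, so applying the $V_j$ in topological order defines an operator $T:\mathbb C^Q\to\mathbb C^Q\otimes(\mathbb C^d)^{\otimes n}$. The overlap is
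$$f=\langle\phi|\psi\rangle=\sum_{\alpha=1}^Q\langle\alpha,\phi|T|\alpha\rangle.$$
Fix a site $i$. Replace $V_i$ by one of the $K^2d$ matrix units $e$, and denote the results by $T_e$ and $f_e$. Then
$$|f_e|\le\sum_\alpha\|T_e^\dagger|\alpha,\phi\rangle\|.$$

Apply the factors of $T_e^\dagger$ one at a time. The factor $e^\dagger$ does not increase the norm. For $j\ne i$, the factor $V_j^\dagger$ multiplies the squared norm of the current vector by $\mathrm{Tr}(V_jV_j^\dagger\varrho)$. Here $\varrho$ is the normalized reduced state of that vector on the outputs of site $j$, chosen arbitrarily if the vector vanishes. It depends only on the tensors already applied, so it is independent of $V_j$.

For a fixed unit vector $v$, the quantity
$$\langle v|V_jV_j^\dagger|v\rangle=\|(I\otimes\langle0|)U_j^\dagger v\|^2$$
has law $\mathrm{Beta}(K,K(d-1))$. Diagonalizing $\varrho$ and applying Jensen's inequality gives
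$$\mathbb E_{V_j}\big[\mathrm{Tr}(V_jV_j^\dagger\varrho)\big]^p\le m(p).$$
For integer $p$, this uses only a polynomial of degree $(p,p)$ in $(U_j,\bar U_j)$, so a $p$-design suffices. Iteration and Minkowski's inequality give $\mathbb E|f_e|^{2p}\le Q^{2p}m(p)^{n-1}$.

The overlap is linear in $V_i$, and all entries of $V_i$ and $GV_i$ have modulus at most one. Hence $|f|$ and $|\partial_{i,G}f|$ are both at most $\sum_e|f_e|$. It follows that $|\partial_{i,G}\mathcal L_g|\le2(\sum_e|f_e|)^2$ for all admissible $G$. Applying Minkowski's inequality again and summing over $i$, we get
$$\mathbb E\,\mathcal G^p\le n\,\Gamma^p\,m(p)^{n-1}.$$
Markov's inequality gives Eq. (2).

Put $\ell=\log(\Gamma/\epsilon)>1$ and $b=K(d-1)$. If $\ell>n$, Eq. (3) is trivial. Otherwise take $p=n/\ell$ and use $m(p)\le(Kd/p)^b$. Then
$$\Pr(\mathcal G>\epsilon)\le ne^n(Kd\ell/n)^{b(n-1)}\le n^{b+1}e^n(Kd\ell/n)^{bn}\le(e^3Kd\ell/n)^{bn}.$$
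This is Eq. (3). For the MPS, $\Gamma$ is a constant. The upper bounds on $P_n$ in (b) and (c) therefore follow from Eqs. (3) and (2), respectively, together with $P_n\le1$.

### B. A lower bound on the gradient

Number the sites of the ring in the direction of the bonds, and write $n-1=r+k$ with $r,k\ge0$. We show that
$$P_n(\epsilon)\ge c\,\Pr\big(\beta_1\cdots\beta_k>4Dd^r\epsilon\big),\tag{S4}$$
where the $\beta_j$ are independent with law $\mathrm{Beta}(D,D(d-1))$.

Take $|\phi\rangle=|\chi\rangle\otimes|0\rangle^{\otimes(k+1)}$, with $\chi$ an independent Haar-random state of the first $r$ sites. An average over $\chi$ is a lower bound for the supremum over targets. Contracting the first $n-1$ sites with the target gives a $D\times D$ matrix
$$M=Z_{n-1}\cdots Z_{r+1}M_\chi,\qquad Z_j=(I\otimes\langle0|)V_j,$$
where $M_\chi$ comes from the first $r$ sites. For $r=0$ we have $M_\chi=I$.

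Fix a unit vector $v\in\mathbb C^D$. Then $\|M_\chi v\|^2=\langle\chi|\varrho|\chi\rangle$, where $\varrho$ is a density matrix of rank at most $D$ that is independent of $\chi$. Its largest eigenvalue is at least $1/D$. A Haar vector in dimension $R\ge2$ has squared overlap at least $1/R$ with a fixed unit vector with probability $(1-1/R)^{R-1}\ge1/e$. Thus $\|M_\chi v\|^2\ge1/(Dd^r)$ with probability at least $1/e$. Each subsequent $Z_j$ multiplies the squared norm by an independent Beta variable, so
$$\|M\|_\infty^2\ge\beta_1\cdots\beta_k\,\|M_\chi v\|^2.$$

It remains to show that, conditionally on $M$, we have $\mathcal G\ge\|M\|_\infty^2/4$ with probability at least $c$. Write $V=V_n$, $E=M(I\otimes\langle0|)$ and $P=I\otimes|0\rangle\langle0|$. Then $f=\mathrm{Tr}(VE)$ and
$$\partial_{n,G}|f|^2=\mathrm{Tr}(GH),\qquad H=\mathrm i\bar fVE-\mathrm ifE^\dagger V^\dagger.$$
Since $EP=E$,
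$$\mathcal G\ge\|H\|_1\ge\|(I-P)HP\|_\infty=|f|\,\|(I-P)VM\|_\infty.$$

Choose a unitary $W$ with $\mathrm{Tr}(MW)=\|M\|_1$, and consider the isometry
$$V_0=(W\otimes|0\rangle+I\otimes|1\rangle)/\sqrt2.$$
If $\|V-V_0\|_\infty\le1/5$, then $|f|$ and $\|(I-P)VM\|_\infty$ are both at least $(1/\sqrt2-1/5)\|M\|_\infty\ge\|M\|_\infty/2$. By Haar invariance, this ball has a positive probability that does not depend on $V_0$. This proves Eq. (S4).

### C. Optimality

For (b), take $r=0$. Since $M_\chi=I$, the preceding argument gives
$$P_n(\epsilon)\ge c\,\Pr(\beta_1\cdots\beta_{n-1}>4\epsilon).$$
Let $y=n^{-1}\log(1/(4\epsilon))$. In the stated range of $\epsilon$, we have $\log(1/\epsilon)/(3n)\le y\le1$. The Beta density gives $\Pr(\beta_j>e^{-y})\ge cy^{D(d-1)}$. Imposing this event for every $j$ proves the lower bound in Eq. (4).

For (c), let $I(a)$ be the right side of Eq. (5). The function $\Lambda=-\log m$ is strictly concave, with $\Lambda(0)=0$ and $\Lambda(1)=\log d$. Put $a_1=\Lambda'(1)$, so that $0<a_1<\log d<\Lambda'(0)$.

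- Let $0<a\le a_1$. The maximum of $\Lambda(p)-pa$ over $p\ge0$ is attained at some $p\ge1$. Equation (S4) with $r=0$ and Cramér's theorem give $P_n(e^{-an})\ge e^{-nI(a)-o(n)}$.
- Let $a_1<a<\log d$, so that $I(a)=\log d-a$. Write $a=\lambda a_1+(1-\lambda)\log d$ and take $k=\lfloor\lambda n\rfloor$. The threshold in Eq. (S4) becomes $e^{-a_1k+\mathcal O(1)}$. Cramér's theorem gives the rate $\lambda(\log d-a_1)=I(a)$.
- Let $a\ge\log d$, so that $I(a)=0$. Since $P_n(e^{-an})$ increases with $a$, the claim follows from the previous case by approaching $\log d$ from below.

Theorem 1 follows. ∎

## III. Proof of Theorem 2

### A. The one-site inequality

Put $\theta=\gamma\log p/(p\log d)$ and $q=1/(1-\theta)$. Choose $p_0=p_0(d)\ge2$ such that $\theta\le1/4$ for all $p\ge p_0$. We claim that, for $p\ge p_0$ and every operator $X$ on $A\otimes B$,
$$\mathbb E_u\|\mathrm{Tr}_A[X(u\otimes I)]\|_q^p\le Cp^{-\gamma}\|X\|_q^p,\tag{S5}$$
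with $C$ independent of $\dim B$.

By continuity and scaling, we may assume that $X$ is invertible and $\|X\|_q=1$. Polar decomposition then gives $X=W\rho^{1-\theta}$, as in Lemma 2. Set
$$\kappa_*=\max\{\kappa(\rho),\kappa(\rho')\},\qquad x=2\gamma(1+\log_d\kappa_*).$$
Our choice of $\theta$ gives $\kappa_*^{\theta p}=p^{x/2-\gamma}$. By Lemma 2,
$$\mathbb E_u\|\mathrm{Tr}_A[X(u\otimes I)]\|_q^p\le p^{x/2-\gamma}\ \mathbb E_u\,e^{-p(1-\nu(u))/6}.\tag{S6}$$
If $x\le0$, this proves Eq. (S5). For $x>0$, we show that
$$\Pr\big(1-\nu(u)\le s\big)\le Cs^{x/2}\qquad(s>0).\tag{S7}$$

The substitution $(u,W,\rho)\mapsto(u^\dagger,W^\dagger,\rho')$ preserves $\nu$ and the Haar measure, and it exchanges $\rho$ and $\rho'$. We may therefore assume that $\kappa_*=\kappa(\rho)$.

Regard $\rho^{1/2}$ as a unit vector of $A\otimes B\otimes A'\otimes B'$, with the primed spaces carrying its column index. Let $\omega$ be its reduced state on $AA'$. Contracting this vector with $\langle\Omega|_{AA'}$ gives the vectorization of $\mathrm{Tr}_A\rho^{1/2}$. Hence $\kappa_\omega=\kappa(\rho)$, and in particular $x\le4\gamma$.

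Suppose that $1-\nu(u_j)\le s$ for $j=1,2$. Absorbing a phase into the maximizing unitaries $w_j$, we have
$$\|W\rho^{1/2}-(u_j\otimes w_j)^\dagger\rho^{1/2}\|_2^2=2-2\nu(u_j)\le2s.$$
The triangle inequality and unitary invariance give
$$\|(u_1u_2^\dagger\otimes w_1w_2^\dagger)\rho^{1/2}-\rho^{1/2}\|_2\le2\sqrt{2s}.$$
With $v=u_1u_2^\dagger$, the reduced states of these two vectors on $AA'$ are $(v\otimes I)\omega(v\otimes I)^\dagger$ and $\omega$. Their difference has trace norm at most $4\sqrt{2s}\le6\sqrt s$, and its Hilbert–Schmidt norm is no larger. Thus $v\in H_{6\sqrt s}(\omega)$.

The event in Eq. (S7), if nonempty, therefore lies in a translate of $H_{6\sqrt s}(\omega)$. Lemma 1 now gives Eq. (S7). Consequently,
$$\mathbb E_u\,e^{-p(1-\nu(u))/6}=\int_0^\infty e^{-t}\Pr\big(1-\nu(u)\le6t/p\big)\,dt\le Cp^{-x/2},$$
uniformly in $0<x\le4\gamma$. Substitution in Eq. (S6) cancels the dependence on $x$ and proves Eq. (S5).

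### B. Iteration over the sites

Let $X_0=X$ and $X_j=\mathrm{Tr}_j[X_{j-1}(u_j\otimes I)]$. Then $X_n$ is the scalar $\mathrm{Tr}[X(u_1\otimes\cdots\otimes u_n)]$. Since $X_{j-1}$ is independent of $u_j$, we may apply Eq. (S5) conditionally $n$ times. For $p\ge p_0$, this gives
$$\mathbb E|X_n|^p\le(Cp^{-\gamma})^n\|X\|_q^p\le(Cp^{-\gamma})^n\|X\|_1^p.$$
For $1\le p<p_0$, the bound $|X_n|\le\|X\|_1$ suffices once $C_d\ge p_0^\gamma$. Theorem 2 follows. ∎

## IV. Proof of Theorem 3

### A. Upper bound

Write $\hat\psi=\psi/\|\psi\|$ and $O=\sum_jo_j|\phi_j\rangle\langle\phi_j|$, with orthonormal $\phi_j$ and $\sum_jo_j^2\le1$. Since $\mathcal L_O^2+\mathcal S^2/4=\|O\hat\psi\|^2$,
$$\max\{|\mathcal L_O|,\mathcal S\}\le2\|O\hat\psi\|.$$

By local invariance, $\hat\psi$ has the same law as $(u_1\otimes\cdots\otimes u_n)\hat\psi$ with independent Haar unitaries $u_i$. We condition on $\hat\psi$ and apply Theorem 2 to $X=|\hat\psi\rangle\langle\phi_j|$. For $p\ge2$, convexity gives
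$$\mathbb E\|O\hat\psi\|^p\le\sum_jo_j^2\,\mathbb E|\langle\phi_j|\hat\psi\rangle|^p\le(Cp^{-\gamma})^n.$$

Let $\ell=\log(2/\epsilon)$. If $n/\ell<2$, Eq. (7) is trivial for $C_d\ge2$. Otherwise, Markov's inequality with $p=n/\ell$ bounds the probability by
$$(2/\epsilon)^p(Cp^{-\gamma})^n=(eC)^n(\ell/n)^{\gamma n}.$$
This is Eq. (7).

### B. Lower bound

For $d\ge3$, let $\phi=|0\rangle^{\otimes n}$ and $N=n$. For $d=2$, let $\phi$ be a product of $N=n/2$ Bell pairs on neighboring sites. Take $O=|\phi\rangle\langle\phi|$ and $\psi=(u_1\otimes\cdots\otimes u_n)\phi$, with independent Haar unitaries $u_i$. The fidelity $F=|\langle\phi|\psi\rangle|^2$ is a product of $N$ i.i.d. factors $F_j$, and $\mathcal S=2\sqrt{F(1-F)}$.

In the first case, $\Pr(F_j>1-s)=s^{d-1}$. In the second case, $F_j$ has the law of $|\mathrm{Tr}\,u/2|^2$ for Haar-random $u\in SU(2)$. This is the square of one coordinate of a uniform point on the three-sphere. In both cases,
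$$\Pr(F_j>e^{-y})\ge c\,y^{\gamma n/N}\qquad(0<y\le2).$$

Choose $y=n^{-1}\log(1/(4\epsilon^2))$. In the stated range of $\epsilon$, we have $2\ell/(3n)\le y\le2$. Consider the event that $F_1\in[1/4,1/2]$ and $F_j>e^{-y}$ for all $j\ge2$. On this event $\epsilon^2\le F\le1/2$, so $\mathcal S\ge\sqrt2\,\epsilon>\epsilon$. By independence, its probability is at least $(c_d\ell/n)^{\gamma n}$. Theorem 3 follows. ∎
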